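\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mechanism}[theorem]{Mechanism}

\title{\bf A Short Proof of the 1.58606 Bound for Truthful Scheduling on Two Unrelated Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Du and Zuluaga proved that a universally truthful mechanism with independent, identically distributed thresholds approximates the optimal makespan on two unrelated machines within a factor of $1.58606$ in expectation. They also proved that, with two or more tasks, no such thresholds give a factor below $1.5852$. We give short, self-contained proofs of both bounds, keeping their mechanism and their distribution. The original upper bound rests on a region-by-region search for the critical points of a function of two variables. We remove one variable by the inequality of arithmetic and geometric means, and show that the remaining function is largest at a breakpoint. The same method gives their bound of $1.5067711$ for two tasks with thresholds coupled by the Clayton copula.
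\end{abstract}

\noindent{\bf keywords.}\quad Algorithmic mechanism design, Randomized mechanism, Random thresholds, Truthful scheduling

\section{Introduction}
This paper is concerned with the analysis of randomized truthful mechanisms for $R2||C_{\max}$, the two-machine case of the scheduling problem with which Nisan and Ronen \cite{nr01} opened the study of algorithmic mechanism design.

An instance has $m$ machines and $n$ tasks, and task $j$ requires time $p_{ij}\ge0$ on machine $i$. Every task must go to one machine. The \emph{load} of a machine is the total time of its tasks, and the \emph{makespan} is the largest load. The times $p_{i1},\ldots,p_{in}$ are known only to machine $i$. A mechanism collects reports of these times, allocates the tasks and pays the machines. It is \emph{truthful} if no machine can ever raise its payment minus its load by lying, and a probability distribution over truthful mechanisms is \emph{universally truthful}. The \emph{approximation ratio} is the supremum, over all instances, of the expected makespan divided by the optimal makespan.

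The best deterministic ratio is $m$, as shown by Nisan and Ronen \cite{nr01} for $m=2$ and by Christodoulou, Koutsoupias and Kov\'acs \cite{ckk23} in general. For universally truthful mechanisms on two machines, Nisan and Ronen obtained $1.75$, which Lu and Yu \cite{ly08a} lowered to $1.6737$. Chen, Du and Zuluaga \cite{cdz} reported an error in a later bound of $1.5963$ \cite{ly08b}, and reached $1.58606$ with independent, identically distributed thresholds. They also showed that such thresholds cannot beat $1.5852$. More general lower bounds are $1.5$ for all randomized truthful mechanisms \cite{ms07} and $1.5625$ for scale-free universally truthful ones \cite{l09}. Kuryatnikova and Vera \cite{kv20} have since improved the upper bound for $n\le4$ tasks. Li \cite{li26} has shown that the optimal ratio is $1.50599\ldots$ under the weaker requirement of truthfulness in expectation, using a mechanism that correlates the tasks through a schedule computed from the reports. For universal truthfulness and arbitrary $n$, we know of no bound better than that of \cite{cdz}, and of no other proof of it.

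Our contribution is a short proof of that bound (Theorem \ref{th:main}). The proof in \cite{cdz} quotes a reduction to two tasks from \cite{ly08b} and then maximizes a function of two variables over more than a dozen regions and their boundaries, locating the roots of three quartics and a cubic on the way. We observe that one of the variables occurs only in a product of two piecewise linear factors, so that the inequality of arithmetic and geometric means removes it. The sign of a third derivative then reduces half of the remaining range to four points, and two quadratic estimates cover the other half. No polynomial equation has to be solved, and every numerical step is rational arithmetic. We also derive the lower bound $1.5852$ from three test instances in place of seven (Theorem \ref{th:limit}), and recover the two-task bound of \cite{cdz} (Theorem \ref{th:two}).

Section \ref{sec:generic} describes the mechanism and proves the reduction to two tasks. Section \ref{sec:strong} treats independent thresholds, and Section \ref{sec:weak} treats thresholds coupled by the Clayton copula. Section \ref{sec:conclude} closes with a remark on the method.

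\section{A generic mechanism based on random thresholds}\label{sec:generic}
Let $n\ge2$; a single task can always be accompanied by one that takes no time. Let the \emph{thresholds} $X_1,\ldots,X_n$ be positive random variables such that each has distribution function $F$ and any two have joint distribution function $H$. We write $f=1-F$ and $z^+=\max\{z,0\}$, and use the conventions $1/0=\infty$, $F(\infty)=1$ and $H(\infty,y)=F(y)$. The following rule is that of Lu and Yu \cite{ly08b}, in the form used in \cite{cdz}.

\medskip\hrule
\begin{mechanism}\label{mech}
{\sc Input}: Reported times $p\in\mathbb R_+^{2\times n}$.\quad {\sc Output}: An allocation and payments.
\begin{enumerate}
\item Draw $X_1,\ldots,X_n$.
\item For each task $j$: if $p_{1j}<X_jp_{2j}$, give it to machine $1$ at the price $X_jp_{2j}$; otherwise give it to machine $2$ at the price $p_{1j}/X_j$.
\end{enumerate}
\end{mechanism}
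\hrule\medskip

Once the thresholds are fixed, each machine faces a price for each task that does not depend on its own report. It gets the task by reporting less than the price and loses it by reporting more. Hence the mechanism is universally truthful.

For $s,t\ge0$, consider two tasks whose times on the two machines are $(1,s)$ and $(t,1)$. Placing the first on machine 1 and the second on machine 2 gives makespan 1. The mechanism moves the first task from this position with probability $F(1/s)$, the second with probability $f(t)$, and both with probability $F(1/s)-H(1/s,t)$. The makespan is $1+s$ if only the first moves, $1+t$ if only the second moves, and $\max\{s,t\}$ if both move. Its expectation is therefore
\begin{equation}\label{eq:Phi}
\Phi(s,t)=1+sF(1/s)+tf(t)-\bigl(1+\min\{s,t\}\bigr)\bigl(F(1/s)-H(1/s,t)\bigr).
\end{equation}

The reduction to such pairs is due to Lu and Yu \cite{ly08b}; see also \cite[Theorem 2]{cdz} and \cite[Theorem 5]{kv20}. The form \eqref{eq:Phi} and the averaging argument below appear in Li \cite[equation (3.2) and Lemma 2.2]{li26}.

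\begin{theorem}\label{th:pair}
The approximation ratio of Mechanism \ref{mech} equals $\sup_{s,t\ge0}\Phi(s,t)$.
\end{theorem}
\begin{proof}
The pair above, together with $n-2$ tasks that take no time, shows that the ratio is at least $\Phi(s,t)$.

For the converse, note that a task with a zero time adds no load in the mechanism or in a suitable optimal schedule. Discard all such tasks, and scale the rest so that an optimal schedule has makespan 1. Let $A$ and $B$ be its sets of tasks on machines 1 and 2, and let $w_j>0$ be the time of task $j$ in it. If a machine has idle time $w>0$, fill it with a dummy task, with times $(w,0)$ for machine 1 or $(0,w)$ for machine 2. Whatever its threshold, the mechanism moves this task at no cost. Now $\sum_{j\in A}w_j=\sum_{k\in B}w_k=1$.

Write the times of $j\in A$ as $w_j(1,s_j)$ and those of $k\in B$ as $w_k(t_k,1)$. Let $w_jZ_j\in\mathbb R^2$ be the contribution of task $j$ to the mechanism's load vector $L$. Then $L=\sum_{j\in A,\,k\in B}w_jw_k(Z_j+Z_k)$, so
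\[
\mathbb E\|L\|_\infty\le\sum_{j\in A,\,k\in B}w_jw_k\,\mathbb E\|Z_j+Z_k\|_\infty
=\sum_{j\in A,\,k\in B}w_jw_k\,\Phi(s_j,t_k)\le\sup\Phi .\qedhere
\]
\end{proof}

\section{Strongly independent tasks}\label{sec:strong}
Throughout this section the thresholds are independent. Thus $H(x,y)=F(x)F(y)$, and \eqref{eq:Phi} becomes
\begin{equation}\label{eq:ind}
\Phi(s,t)=1+sF(1/s)+tf(t)-\bigl(1+\min\{s,t\}\bigr)F(1/s)f(t).
\end{equation}
We recall the distribution of \cite{cdz} in Section \ref{sec:F}, and prove the upper and lower bounds in Sections \ref{sec:upper} and \ref{sec:lower}.

\subsection{Chen, Du and Zuluaga's piecewise function}\label{sec:F}
Given $a>1$ and $\frac12<b<1$, put
\[
c=\frac{a+1}2,\qquad k_1=\frac{2b-1}{a-1},\qquad k_2=\frac{2(1-b)}{a-1},\qquad a_1=1+\frac1{2k_1},\qquad a_2=a .
\]
The distribution function $F=1-f$ of \cite[equation (6)]{cdz} is given by
\begin{equation}\label{eq:f}
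f(s)=\begin{cases}
1-f(1/s),&0\le s<1,\\
k_1(a_1-s),&1\le s\le c,\\
k_2(a_2-s),&c\le s\le a,\\
0,&s\ge a.
\end{cases}
\end{equation}
On $[1,a]$ the graph of $f$ is the broken line through $(1,\frac12)$, $(c,1-b)$ and $(a,0)$. Moreover $F(1/s)=f(s)$ for every $s\ge0$. The next inequality will remove the variable $t$.

\begin{lemma}\label{lem:amgm}
Let $f$ be as in \eqref{eq:f}, let $h_i(u)=\frac{k_i}4[(a_i-u)^+]^2$ for $i=1,2$, and let $h=\max\{h_1,h_2\}$. Then $f(t)(t-u)\le h(u)$ for all $t\ge1$ and all real $u$.
\end{lemma}
\begin{proof}
If the left side is positive, it equals $k_i(a_i-t)(t-u)$ for some $i$, where the last two factors are positive and have sum $a_i-u$.
\end{proof}

\subsection{The upper bound}\label{sec:upper}
The following is the main theorem of Chen, Du and Zuluaga \cite[Theorem 4]{cdz}.

\begin{theorem}\label{th:main}
Let the thresholds be independent and distributed according to \eqref{eq:f} with $a=1.715$ and $b=0.76$. Then the approximation ratio of Mechanism \ref{mech} is less than $1.58606$, for every number of tasks.
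\end{theorem}
\begin{proof}
Here $c=1.3575$, $k_1=\frac8{11}$, $k_2=\frac{96}{143}$ and $a_1=\frac{27}{16}$. Put $u(s)=(1+s)f(s)$. Since $F(1/s)=f(s)$, the function $\Phi$ in \eqref{eq:ind} is symmetric. We may thus assume $s\le t$, and then
\[
\Phi(s,t)-1=sf(s)+f(t)\bigl(t-u(s)\bigr).
\]
By \eqref{eq:f}, $u$ is non-increasing on $[1,\infty)$, with $u(1)=1$. Hence $u(s)=1+s(1-u(1/s))\ge1$ for $0<s\le1$, and also $u(0)=1$. So the term $f(t)(t-u(s))$ is negative if $s\le t<1$. If $t\ge1$, Lemma \ref{lem:amgm} bounds it by $h(u(s))$. By Theorem \ref{th:pair}, it now suffices to prove that
\begin{equation}\label{eq:psi}
\psi_i(s):=sf(s)+\frac{k_i}4\bigl(a_i-u(s)\bigr)^2\le0.586059\qquad\text{for $s\ge0$ and $i=1,2$.}
\end{equation}

\medskip\noindent{\sc Case 1.} $s\le1$. At the breakpoints of $f$, substitution gives the following values.
\[
\begin{array}{c|c|c|c|c}
s&0&1/a&1/c&1\\ \hline
f(s)&1&1&0.76&0.5\\
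\psi_1(s)&0.0859375&0.5850724\ldots&0.5844280\ldots&0.5859375\\
\psi_2(s)&0.0858&0.5860106\ldots&0.5860582\ldots&0.5858
\end{array}
\]
We show that between consecutive breakpoints $\psi_i$ is largest at an endpoint. On $[0,1/a]$ we have $f=1$, so $\psi_i$ is convex. On $[1/c,1]$ and $[1/a,1/c]$, put $x=1/s$. Then $f(s)=k_jx-m_j$ with $j=1$ and $j=2$ respectively, where $m_j=k_ja_j-1$, that is, $m_1=\frac5{22}$ and $m_2=\frac{541}{3575}$. With $d=a_i-k_j+m_j$, the value $\psi_i(s)$ equals
\[
g(x)=k_j-\frac{m_j}x+\frac{k_i}4\Bigl(d-k_jx+\frac{m_j}x\Bigr)^2 .
\]
Only the terms in $x^{-1}$ and $x^{-2}$ survive three differentiations. As $k_i<\frac34$, $d<\frac54$ and $0<m_j<\frac14$,
\[
g'''(x)=\frac{6m_j}{x^5}\Bigl[\Bigl(1-\frac{k_id}2\Bigr)x-k_im_j\Bigr]>0\qquad\text{for all }x\ge1 .
\]
Furthermore $g'(1)=m_j-\lambda(k_j+m_j)$, where $\lambda=\frac{k_i}2(d-k_j+m_j)$, and this is negative:
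\[
\begin{array}{lll}
j=1:&\lambda=\frac{k_i}2(a_i-1)\ge0.24,&g'(1)\le\frac5{22}-0.24\cdot\frac{21}{22}<0;\\[1ex]
j=2:&\lambda=\frac{k_i}2(a_i-1.04)>0.22,&g'(1)<0.16-0.22\cdot0.82<0.
\end{array}
\]
Thus $g'$ is convex on $[1,\infty)$ and negative at 1, so it can change sign only from negative to positive. The maximum of $g$ on any compact subinterval of $[1,\infty)$ is therefore at an endpoint, and \eqref{eq:psi} follows from the table.

\medskip\noindent{\sc Case 2.} $s\ge1$. Now $z=1-u(s)\ge0$. Expanding the squares gives
\[
\psi_2(s)-sf(s)=0.0858+0.24z+\tfrac{24}{143}z^2\le\tfrac{11}{128}+\tfrac14z+\tfrac2{11}z^2=\psi_1(s)-sf(s),
\]
so only $\psi_1$ matters. For $s\le c$, put $\delta=\frac12-f(s)\in[0,0.26]$. Then $s=1+\frac{11}8\delta$, $z=\frac1{16}\delta(21+22\delta)\le1.67\delta$ and $sf(s)=\frac12+\delta-z$. Consequently
\[
\psi_1(s)=\frac{75}{128}+\frac\delta{64}-\frac{33}{32}\delta^2+\frac2{11}z^2
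\le\frac{75}{128}+\frac\delta{64}-0.52\,\delta^2
\le\frac{75}{128}+\frac1{2.08\cdot64^2}<0.586055 .
\]
For $s\ge c$, we have $0\le u=u(s)\le u(c)<0.6$, and Lemma \ref{lem:amgm} gives $2sf(s)-u=f(s)(s-1)\le h(1)=\frac{11}{128}$. Hence $\psi_1(s)\le\frac u2+\frac{11}{256}+\frac2{11}(\frac{27}{16}-u)^2$. This bound is convex in $u$, and it is below $0.57$ at both $u=0$ and $u=0.6$.
\end{proof}

\subsection{The limitation of independent thresholds}\label{sec:lower}
The next statement is \cite[Theorem 5]{cdz}. Our three test instances are rounded versions of three of the seven used there. The symmetry between the machines lets us do without the others.

\begin{theorem}\label{th:limit}
For $n\ge2$ independent thresholds with any common distribution function $F$, the approximation ratio of Mechanism \ref{mech} is at least $1.5852$.
\end{theorem}
\begin{proof}
By Theorem \ref{th:pair}, it suffices to show that no non-decreasing $F:(0,\infty)\to[0,1]$ makes \eqref{eq:ind} smaller than $1.5852$ for all $s,t>0$. Suppose one does. Replacing $F(x)$ by $1-F(1/x)$ turns $\Phi(s,t)$ into $\Phi(t,s)$, so we may assume $F(1)\ge\frac12$. For $x,y\ge1$ we have
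\begin{equation}\label{eq:test}
0.5852>\Phi(1/x,y)-1=\frac{F(x)}x+f(y)\Bigl(y-\Bigl(1+\frac1x\Bigr)F(x)\Bigr).
\end{equation}
If $f(y)\le1/(1+x)$, the coefficient of $F(x)$ is nonnegative, and $F(x)$ may be replaced by a lower bound.

Take $(x,y)=(1,1.35)$, for which $f(y)\le f(1)\le\frac12$. We get $0.5852>0.5+0.35f(1.35)$, so $F(1.35)>0.7565$. Next take $(x,y)=(1.35,1.53)$, for which $f(y)\le f(1.35)<\frac14$. We get $0.5852>0.56037+0.21312f(1.53)$, so $F(1.53)>0.8834$. Finally, at $x=y=1.53$ the right side of \eqref{eq:test} equals
\[
\frac{x(3-x)}4+\Bigl(1+\frac1x\Bigr)\Bigl(F(x)-\frac x2\Bigr)^2>0.562275+1.65\cdot0.1184^2>0.5854,
\]
a contradiction.
\end{proof}

\section{Weakly independent tasks}\label{sec:weak}
Chen, Du and Zuluaga also couple the $n$ thresholds by the Clayton copula with parameter $-1/(n-1)$ (see \cite{mn09}), for which
\begin{equation}\label{eq:clayton}
H(x,y)=\Bigl[\bigl(F(x)^{1/(n-1)}+F(y)^{1/(n-1)}-1\bigr)^+\Bigr]^{n-1}.
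\end{equation}
The bounds they prove for this coupling follow from the same tools.

\subsection{The case $n=2$}
The following bound is \cite[Theorem 7]{cdz}. Other distributions are now known to do slightly better \cite{kv20,li26}.

\begin{theorem}\label{th:two}
Let $n=2$, and let the thresholds be distributed according to \eqref{eq:f} and \eqref{eq:clayton} with $a=2.2468$ and $b=0.7607$. Then the approximation ratio of Mechanism \ref{mech} is at most $1.5067711$.
\end{theorem}
\begin{proof}
Here $F(1/s)-H(1/s,t)=\min\{f(s),f(t)\}$, so $\Phi$ is again symmetric. For $s\le t$,
\[
\Phi(s,t)-1=sf(s)+f(t)(t-1-s)\le\chi(s):=sf(s)+h(1+s).
\]
The inequality is trivial if $t<1$ and is Lemma \ref{lem:amgm} otherwise. We have $h=h_2$ on $[1+1/a,\infty)$, because $h_1<0.06<h_2$ at the left endpoint, and $\sqrt{h_1}$ falls faster than $\sqrt{h_2}$ until it vanishes.

On each of $[0,1/a]$, $[1/a,1/c]$ and $[1/c,1]$, the function $sf(s)$ is linear, so $\chi$ is convex. It remains to check $s=0$, $s=1/a$, $s=1/c$ and $s\ge1$. Substitution gives $\chi(0)<0.15$, $\chi(1/a)=0.506760\ldots$ and $\chi(1/c)=0.50677109\ldots$\,. For $s=1+r$ with $0\le r\le a-2$,
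\[
\chi(s)=(1+r)\bigl(\tfrac12-k_1r\bigr)+\tfrac{k_2}4(a-2-r)^2\le0.505846+0.034441r-0.3222r^2<0.50677 .
\]
For $s\ge a-1$, Lemma \ref{lem:amgm} gives $\chi(s)=sf(s)\le h(0)<0.505$. Theorem \ref{th:pair} completes the proof.
\end{proof}

\subsection{The cases $n\ge3$}
\begin{theorem}\label{th:clayton}
Let $F$ be as in Theorem \ref{th:main}, and let the thresholds satisfy \eqref{eq:clayton}. Then the approximation ratio of Mechanism \ref{mech} is less than $1.58606$ for every $n\ge3$.
\end{theorem}
\begin{proof}
Since $(\xi+\eta-1)^+\le\xi\eta$ for $\xi,\eta\in[0,1]$, we have $H(x,y)\le F(x)F(y)$, as noted in \cite{cdz}. The expression \eqref{eq:Phi} is increasing in $H$, so Theorems \ref{th:pair} and \ref{th:main} apply.
\end{proof}
For particular $n\ge3$, smaller values were found in \cite{cdz} by numerical search. We do not certify those values.

\section{Concluding remark}\label{sec:conclude}
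Lemma \ref{lem:amgm} loses nothing at the worst instance of Theorem \ref{th:main}. For $s=1/c$, equality holds at $t=(a+u(s))/2=1.5174\ldots$, which lies in $[c,a]$. The largest entry of our table thus gives the exact ratio $1.5860582\ldots$ for $n\ge2$, in agreement with the maximum computed in \cite{cdz}. The best ratio attainable with independent, identically distributed thresholds lies between $1.5852$ and this number, and we do not determine it.

\end{document}
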